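\documentclass[11pt]{article}
\usepackage[left=1.25in, top=1in, bottom=1in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ACal}{\mathscr{A}}
\newcommand{\DCal}{\mathscr{D}}
\newcommand{\ECal}{\mathscr{E}}
\newcommand{\FCal}{\mathscr{F}}
\newcommand{\GCal}{\mathscr{G}}
\newcommand{\HCal}{\mathscr{H}}
\newcommand{\QCal}{\mathscr{Q}}
\newcommand{\RCal}{\mathscr{R}}
\newcommand{\UCal}{\mathscr{U}}
\newcommand{\YCal}{\mathscr{Y}}
\newcommand{\unif}{\mathrm{unif}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimality and Limits of Retrieval-based Models}
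\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retrieval-based models pair a small trained predictor with examples looked up at inference time. Their success is often attributed to local regularity: the task is complex as a whole but simple in every neighborhood. We determine when local regularity makes such models statistically optimal. The answer depends only on the geometry of the input space, described by a bounded-degree graph of neighborhoods. If the graph is uniformly locally amenable, then one model of constant size, retrieving a constant number of examples and trained end to end, is near-minimax for every locally regular task. From $(1+\varepsilon)n$ examples it comes within $\varepsilon$ of the minimax excess risk for $n$ examples, without knowing the local structure or the input distribution. For every other graph, some locally regular tasks are learnable to small error, yet every model with bounded retrieval and sublinear size stays at chance level, even with adaptive retrieval and any prescribed constant multiple of the data. For every graph we also determine the worst-case cost, in additional examples, of reading only $K$ neighborhoods. Up to constants it is given by a surface-to-volume ratio, which scales as $K^{-1/d}$ in dimension $d$.
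\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor can store what it has learned in its weights, or it can keep the training data and consult the relevant part when a query arrives. Retrieval-based models combine the two: an index returns a few examples, and a trained \emph{reader} maps the query and these examples to a prediction. This design lets small networks compete with much larger ones \citep{knnlm,retro}, and the trade-off between the two kinds of memory is now studied empirically at scale \citep{singh}.

\citet{basu22} proposed a statistical explanation, building on the local learning of \citet{bottou}. If a simple function class fits the data in each neighborhood, then a simple reader should suffice. They bounded the excess risk of local empirical risk minimization (ERM), and the generalization gap of a kernel reader trained end to end. They left open the analysis of end-to-end readers beyond kernels, and whether such readers carry out local learning on their own. Behind both problems lies the question of which properties of the data make retrieval effective.

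Upper bounds for particular methods cannot settle this question. Neighborhoods overlap, so local constraints form chains, and a distant example may determine the label of the query. A learner that processes the whole dataset can follow these chains. A small model that reads a few examples seemingly cannot. We therefore ask: \emph{When can a small model with a bounded retrieved set predict as well as the best learner of any kind?}

We answer this question for input spaces that are divided into cells, each adjacent to boundedly many others (Sec.~\ref{sec:setup}). A task occupies $N$ cells, and its local regularity is an arbitrary system of constraints that can be checked with $b$ bits per cell. The interesting regime has a number of examples proportional to $N$, so that no cell need contain enough data to be learned alone. The answer is governed by one quantity, the \emph{expansion profile} $h_G(K)$ of the adjacency graph $G$. It is the surface-to-volume ratio that sets of at most $K$ cells can achieve inside every large domain.

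In Sec.~\ref{sec:upper} we cut the domain into buckets and retrieve from the bucket of the query. We show that end-to-end training of a constant-size reader matches the minimax learner, at a cost in examples proportional to the number of bits on the bucket boundaries. The proof has two steps. Buckets with equal boundaries can be exchanged without violating any constraint, so in the worst case the rest of the dataset reveals nothing about a bucket beyond its boundary. A boundary has little entropy, so a little more data inside the bucket makes up for not knowing it.

In Sec.~\ref{sec:lower} we prove a matching obstruction. When small sets expand, there is a locally linear task whose equations can be solved globally, although no few of them determine the label of a query. The lower bound allows learned and multi-round retrievers, arbitrary training procedures, and $o(N)$ trained bits.

Our contributions are: 1) an excess risk bound that compares end-to-end training with the minimax learner, with leading constant one (Thm.~\ref{thm:upper}); 2) a lower bound for all retrieval-based models (Thm.~\ref{thm:lower}); 3) a proof that retrieval is optimal for all locally regular tasks if and only if $h_G(K)\to0$ (Thm.~\ref{thm:dichotomy}); and 4) the order $b\,h_G(K)N$ of the worst-case sample cost of retrieval, for every $G$ and $K$ (Thm.~\ref{thm:price}).

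\section{Problem setup}
\label{sec:setup}

We describe the prediction problem, the notion of local regularity, and the models under study.

\subsection{Classification over a graph of neighborhoods}

Let $G$ be a countably infinite graph of maximum degree $\Delta$, whose vertices we call \emph{cells}. For a metric space, one may take the Voronoi cells of an $r$-net and join two cells when some ball of radius $r$ meets both. A family of finite graphs is covered by taking its disjoint union.

A \emph{domain} is a finite set $W$ of cells, and $N=|W|$. An input is a pair $x=(v,u)$, where $v\in W$ and the \emph{offset} $u$, which locates $x$ inside its cell, lies in a standard Borel space $\UCal$. Labels lie in a finite set $\YCal$, predictions lie in a finite set $\ACal$, and $\ell:\ACal\times\YCal\to[0,1]$ is any loss.

A data distribution $\D$ consists of a marginal $\mu$ on $W$ and, for each cell $v$, a law $Q_v$ of $(u,y)$. All cell laws belong to a fixed set $\QCal$ that is totally bounded in total variation. This holds automatically when $\UCal$ is finite, and it holds for laws with uniformly H\"older densities on a cube. The excess risk of a predictor $g$ is
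\[
\ECal_{\D}(g)=\E_{\D}\,\ell(g(X),Y)-\min_{g'}\E_{\D}\,\ell(g'(X),Y),
\]
where the minimum is over all measurable predictors. It is a sum of nonnegative contributions from the cells. For a family $\DCal$ of distributions, the minimax excess risk from $n$ i.i.d.\ examples is
\[
\rho_n=\inf_{\hat g}\ \sup_{\D\in\DCal}\ \E\,\ECal_{\D}(\hat g).
\]
The learner $\hat g$ knows $\DCal$, may be randomized, and has unlimited memory and time. We write $\rho_n^{\unif}$ for the same quantity over the members of $\DCal$ with uniform $\mu$.

\subsection{Locally regular families}

To allow constraints that depend on direction or on the kind of cell, each cell and each oriented edge of the induced graph $G[W]$ carries a \emph{mark} from $\{1,\dots,\kappa\}$.

\begin{definition}[Local regularity]
\label{def:local}
A system of \emph{rules} with $b$-bit certificates specifies a possibly empty set $\QCal(i,\sigma)\subseteq\QCal$ for every mark $i$ and every $\sigma\in\{0,1\}^b$, and a relation $\mathscr{C}(i)\subseteq\{0,1\}^b\times\{0,1\}^b$ for every mark $i$. The associated \emph{locally regular family} $\DCal$ consists of all $\D$, with arbitrary marginal $\mu$, for which there are certificates $(\sigma_v)_{v\in W}$ such that
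\[
Q_v\in\QCal(\mathrm{mark}(v),\sigma_v),\qquad
(\sigma_v,\sigma_{v'})\in\mathscr{C}(\mathrm{mark}(v,v'))
\]
for every cell $v$ and every oriented edge $(v,v')$ of $G[W]$.
\end{definition}

Certificates are never observed. The definition adapts locally checkable proofs \citep{goos} to distributions, and it includes a cell version of the condition of \citet{basu22}. Suppose every cell has a predictor, from a class of size $2^{b_0}$ written in local coordinates, that is $\varepsilon$-optimal on that cell and on each of its neighbors. The certificate of $v$ then lists the predictors of $v$ and its neighbors, the edge relations check that the lists agree, and $b=(\Delta+1)b_0$. Finite-precision splines and arbitrary tiling constraints are also included. Some bound on $b$ is essential, since an unbounded certificate could describe the entire distribution.

\subsection{Retrieval-based models}
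\label{sec:models}

\textbf{End-to-end model.} An \emph{index} is a partition of $W$ into \emph{buckets}, with the cells of each bucket listed in some order. A \emph{boundary cell} is a cell with a neighbor in another bucket. The \emph{shape} of a bucket is its marked induced graph, written on the positions $1,2,\dots$, together with the set of boundary positions.

For a query $x$, the retrieved set $\RCal^x$ contains the first $k$ datastore examples of each cell in the bucket of $x$, or all of them if the cell has fewer. A \emph{reader} $f$ receives the shape, the query and the multiset $\RCal^x$, with every cell replaced by its position in the bucket. It outputs a prediction $f(x,\RCal^x)\in\ACal$. In particular, it is not told which bucket it is reading. Given $m+a$ examples, we place the first $m$ in the datastore and train on the remaining $a$:
\begin{equation}
\label{eq:erm}
\hat f\in\argmin_{f\in\FCal}\ \sum_{i=m+1}^{m+a}\ell\big(f(x_i,\RCal^{x_i}),y_i\big).
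\end{equation}
This is the extended feature space objective of \citet{basu22}, with the training queries kept out of the datastore.

\medskip\noindent
\textbf{General models.} Our lower bounds apply to a much larger class.

\begin{definition}
\label{def:model}
A \emph{$(K,P)$-model} first computes a string of $P$ bits from the entire labeled sample. At prediction time it receives this string, the query and all unlabeled training inputs. It then probes at most $K$ cells, starting with the cell of the query and choosing the others adaptively. A probe returns all training labels in the cell. Both stages may be randomized and may depend on $\DCal$.
\end{definition}

A model with $P$ trained bits that reads fewer than $K$ labels per query is a $(K,P)$-model, whatever its retriever. The model in \eqref{eq:erm} is a $(K,\lceil\log_2|\FCal|\rceil)$-model when its buckets have at most $K$ cells.

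\section{End-to-end empirical risk minimization}
\label{sec:upper}

We first show that every member of a locally regular family admits a single reader, shared by all buckets, that competes with the minimax learner.

\begin{lemma}
\label{lem:reader}
Let $\DCal$ be locally regular with $b$-bit certificates, and let $\D\in\DCal$. Fix an index with $\beta$ boundary cells and a set of \emph{active} buckets, each of mass at most $p_*$. For all integers $n,a\ge1$ there is a reader with the following property. Given all examples in the bucket of the query from a datastore of size $n+2a$, its expected excess risk on the active buckets is at most
\[
\rho_n+2\sqrt{\frac{b\beta}{a}}+\zeta,
\qquad
\zeta=(n+a)p_*^2+\sqrt{p_*}+\frac{(n+a)+(n+a)^2p_*}{a^2}.
\]
If $\mu$ is uniform, $\rho_n$ can be replaced by $\rho_n^{\unif}$.
\end{lemma}

This reader depends on the unknown $\D$ and may read arbitrarily many examples. The next theorem removes both drawbacks. Both results are proved in Appendix~\ref{app:upper}.

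\begin{theorem}
\label{thm:upper}
Fix $\QCal,\ell,b,\kappa,K$ and $\varepsilon,\delta>0$. There are integers $k,a_0$ and a finite class $\FCal$ of readers, depending only on these parameters, such that the following holds. Take any domain, any locally regular family $\DCal$ on it, and any index with buckets of at most $K$ cells and $\beta$ boundary cells. Let $a\ge\max\{a_0,\varepsilon n\}$ and $m=n+2a$. Then the solution of \eqref{eq:erm}, which uses $n+3a$ examples, satisfies for every $\D\in\DCal$
\[
\E\,\ECal_{\D}(\hat f)\ \le\
\underbrace{\rho_n}_{\text{best learner}}
+\underbrace{2\sqrt{b\beta/a}}_{\text{boundary information}}
+\ \delta .
\]
If $\mu$ is uniform, $\rho_n$ can be replaced by $\rho_n^{\unif}$.
\end{theorem}

The class $\FCal$ can be realized in two familiar ways.

\medskip\noindent
\textbf{Lookup tables.} In the proof, $\FCal$ consists of all readers that see offsets only through a fixed finite quantization. Such a reader is a finite table. Given the index, \eqref{eq:erm} is then solved entry by entry in linear time.

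\medskip\noindent
\textbf{Transformers.} The proof applies to any fixed finite class that contains these tables, after increasing $a_0$. Encode each quantized example as a one-hot token, and do the same for the pair formed by the shape and the query, using separate coordinates. A uniform attention head averages the tokens, and this average determines the input of the table. There are finitely many averages, so a ReLU layer of fixed width and precision can represent every table. Hence the theorem holds for exact ERM over one Transformer block of fixed size.

\medskip\noindent
\textbf{Implications of the bound.} The size of the reader and the number $Kk$ of retrieved examples do not grow with $N$ or $n$. The learner uses neither the rules nor the marginal, while its competitor is tailored to $\DCal$.

The proof also explains what end-to-end training has to find. Suppose $\mu$ is uniform, and let $q_j$ be the density of the data in bucket $j$, in local coordinates. The reader of Lem.~\ref{lem:reader} gives each bucket $j$ of the right shape the weight
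\[
\pi_j\ \propto\ q_j(x)\exp\Big(\sum_{(x',y')\in\RCal^x}\ln q_j(x',y')\Big)
\]
and predicts from the mixture $\sum_j\pi_j\,q_j(y\mid x)$. This is a softened local ERM under log loss, whose hypothesis class consists of the local patterns that occur in the task itself. In this sense, local learning with a globally learned hypothesis class is enough for minimax performance.

\section{Limits of retrieval under expansion}
\label{sec:lower}

Thm.~\ref{thm:upper} is useful when small sets can have small boundaries. We now show that no retrieval-based model avoids this requirement. For $A\subseteq W$, let $B_t(A)$ be the set of cells within distance $t$ of $A$ in $G[W]$.

\begin{theorem}
\label{thm:lower}
Let $t\ge1$ be an integer, $\Lambda>1$, $\gamma\in(0,\Lambda)$ and $\delta\in(0,1/2)$. There are $\kappa=\kappa(\Delta,t)$ and $M_0=M_0(\Delta,t,\Lambda,\gamma,\delta)$ such that the following holds for every integer $M\ge M_0$. Suppose that
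\begin{equation}
\label{eq:expand}
|B_t(A)|\ge\Lambda|A|\quad\text{for all }A\subseteq W\text{ with }|A|\le s .
\end{equation}
Then $W$ carries a locally regular family of noiseless binary classification tasks, with $b=M(\Delta+1)^t$, $\UCal=\{0,1\}^b$ and zero-one loss, that has two properties.
\begin{enumerate}
\item[(i)] We have $\rho_n\le MN/n$ for all $n\ge1$, and $\rho_n^{\unif}\le\delta$ for $n\ge(1+\gamma)MN$.
\item[(ii)] Let $n\le(\Lambda-\gamma)MN$, $1\le K\le s$, and
\begin{equation}
\label{eq:bits}
P+1\le\frac{\delta^3}{10K}\max\Big\{s,\ \frac{N}{(\Delta+1)^{2tK}}\Big\}.
\end{equation}
Then every $(K,P)$-model trained on $n$ examples has expected error at least $\frac12-\delta$ on some member of the family with uniform marginal.
\end{enumerate}
\end{theorem}

In this family, each cell owns $M$ hidden bits, and a label is a parity of the bits owned by nearby cells. Gaussian elimination succeeds once the number of equations slightly exceeds the number $MN$ of unknowns. The equations in a small set $A$ of cells, however, involve at least $\Lambda M|A|$ unknowns. Appendix~\ref{app:lower} gives the proof.

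For fixed $K$, condition \eqref{eq:bits} means that beating chance takes $\Omega(N)$ trained bits, which is the order needed to store the whole solution without retrieval. If \eqref{eq:expand} holds up to $s=\Omega(N)$, beating chance requires $K(P+1)=\Omega(N)$.

\section{When retrieval is optimal}
\label{sec:main}

The two bounds meet in the following quantity. For $A\subseteq W$, let $\partial_WA$ be the set of cells in $W\setminus A$ with a neighbor in $A$.

\begin{definition}[Expansion profile]
\[
h_G(K)=\limsup_{|W|\to\infty}\ \ \min_{A\subseteq W,\ 1\le|A|\le K}\ \frac{|\partial_WA|}{|A|}.
\]
\end{definition}

The profile is nonincreasing in $K$. The condition $h_G(K)\to0$ is the \emph{uniform local amenability} of \citet{brodzki}. For bounded-degree graphs it is equivalent to Yu's Property~A \citep{elek}, although we do not use this fact. Our main result shows that it is exactly the condition under which retrieval is optimal.

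\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $h_G(K)\to0$. Fix $\QCal,\ell,b,\kappa$ and $\varepsilon,c>0$. There are constants $K,k,n_0$, a finite reader class $\FCal$, and for each domain an index with buckets of at most $K$ cells, with the following property. For every locally regular family $\DCal$ and every $n\ge\max\{n_0,cN\}$, training by \eqref{eq:erm} on at most $(1+\varepsilon)n$ examples gives
\[
\sup_{\D\in\DCal}\E\,\ECal_{\D}(\hat f)\le\rho_n+\varepsilon .
\]
On members with uniform marginal, the bound improves to $\rho_n^{\unif}+\varepsilon$.
\item[(b)] Suppose $h_G(K)\not\to0$. Fix $C\ge1$ and $\delta\in(0,1/2)$. There are constants $b,\kappa,c$ and locally regular families of noiseless binary tasks, with a fixed finite $\UCal$ and with $N\to\infty$, such that $\rho_n\le\delta$ for $n=cN$ and the following holds. For every fixed $K$, every $P=o(N)$ and all large $N$, each $(K,P)$-model trained on at most $Cn$ examples has worst-case expected error at least $\frac12-\delta$.
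\end{enumerate}
\end{theorem}

The profile also determines the cost of a given retrieval budget.

\begin{theorem}[Sample cost of retrieval]
\label{thm:price}
Fix $K$ with $h=h_G(K)>0$, fix $\delta\in(0,1/2)$, and consider uniform marginals.
\begin{enumerate}
\item[(a)] Fix $\QCal,\ell,\kappa$, $b\ge1$ and $c>0$. An end-to-end model of constant size, with buckets of at most $K$ cells, has the following property for all large $N$ and all $n\le cN$. On every locally regular family, it attains expected excess risk at most $\rho_n^{\unif}+\delta$ from at most
\[
n+100(\Delta+1)\delta^{-2}\,bhN\quad\text{examples.}
\]
\item[(b)] For arbitrarily large constants $b$, there are locally regular families with $N\to\infty$ and sample sizes $n=\Theta(N)$ such that $\rho_n^{\unif}\le\delta$. Yet, for $P=o(N)$ and large $N$, every $(K,P)$-model has worst-case expected excess risk at least $\frac12-\delta$ when given at most
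\[
n+\frac{bhN}{4(\Delta+1)}\quad\text{examples.}
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. In Thm.~\ref{thm:price}, part (a) uses a static index that ignores the data, while part (b) allows any retriever. Learning the retriever or retrieving in several rounds therefore reduces the worst-case sample cost by at most a factor depending on $\Delta$ and $\delta$.

\medskip\noindent
\textbf{Euclidean grids.} For $G=\mathbb{Z}^d$,
\[
K^{-1/d}\le h_G(K)\le 2d/\lfloor K^{1/d}\rfloor .
\]
The upper bound follows by intersecting $W$ with a randomly shifted tiling by cubes of side $\lfloor K^{1/d}\rfloor$. For the lower bound, let $W$ be a cube of side greater than $K$. By the Loomis--Whitney inequality, a set $A$ meets at least $|A|^{1-1/d}$ lines in some coordinate direction, and if $|A|\le K$ each of them contains a cell of $\partial_WA$. The sample cost is thus of order $bNK^{-1/d}$.

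\medskip\noindent
\textbf{Other geometries.} Nets of doubling metric spaces fall under Thm.~\ref{thm:dichotomy}(a), since their balls grow polynomially and cannot keep expanding by a fixed factor. So do trees and planar graphs of bounded degree, by the separator theorem \citep{lipton}. Any graph that contains an expander family falls under Thm.~\ref{thm:dichotomy}(b).

\section{Related work and discussion}

\textbf{Theory of retrieval and local learning.} \citet{basu22} give upper bounds, and their end-to-end bound requires a retrieved set that grows with the sample. \citet{basu24} bound the excess risk of a jointly trained retriever and predictor over a fixed external datastore. For H\"older regression, \citet{banerjee} obtain minimax rates up to logarithms for local ERM with neural networks, and \citet{ching} obtain minimax rates for Transformers that learn in context. The last two results concern rates of convergence for a specific smoothness class. Ours are additive, have leading constant one, and hold for all rule systems at once.

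\medskip\noindent
\textbf{Inference on amenable graphs.} The closest earlier work is that of \citet{alaoui}. They consider i.i.d.\ uniform vertex variables, observed through a known channel on the edges, with a small fraction of the variables revealed. They prove that local algorithms are asymptotically Bayes optimal on graphs with a tame amenable limit. They also show that this fails for group synchronization on random regular graphs.

The first step in our proof of Lem.~\ref{lem:reader} uses their idea of bounding the influence of a boundary by its entropy, which is related to the area theorem of coding theory \citep{measson}. Our setting has no prior, no revealed variables and no model known to the learner. Our condition is necessary as well as sufficient, and our lower bound covers distant probes and trained parameters. Similar geometric conditions appear in property testing \citep{newman} and in the characterization of amenable groups by cellular automata \citep{bartholdi}.

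\medskip\noindent
\textbf{Compound decisions and preprocessing.} Using the empirical distribution of the local problems as a prior goes back to \citet{robbins}, and it underlies the universal denoiser of \citet{weissman}. Grouping blocks by their boundary states resembles the analysis of finite-state compressors by \citet{ziv}. Our lower bound combines a first-moment count in the style of \citet{gallager} with the multi-instance method for algorithms with advice \citep[see][]{chung}.

\medskip\noindent
\textbf{Conclusion and future directions.} Local regularity alone does not justify replacing parameters by retrieval. It does so for all tasks exactly when the input geometry is uniformly locally amenable, and the expansion profile gives the cost.

Several limitations remain. Even for finite $\UCal$, our bound on the size of the reader is exponential in a polynomial of $K$ and $1/\delta$, so $a_0$ is large. The Transformer statement assumes exact minimization and does not analyze gradient descent. The two sides of Thm.~\ref{thm:price} differ in their dependence on $\Delta$ and $\delta$. Closing this gap, and extending the characterization to graphs of unbounded degree, are natural next steps.

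\appendix

\section{Preliminaries}

Entropy and mutual information are measured in nats. We use four standard facts.
\begin{enumerate}
\item[(F1)] For probability densities $p,p'$, we have $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$.
\item[(F2)] (Le Cam.) The total variation distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ is at most $mp^2$.
\item[(F3)] (Azuma--Hoeffding.) Consider $L$ sums of $T$ martingale differences, where each difference lies, given its past, in an interval of length $c$. The expected maximum of the sums is at most $c\sqrt{T\ln L/2}$. In particular, ERM over $L$ predictors on $T$ i.i.d.\ examples has expected risk within $\sqrt{\ln L/(2T)}$ of the best of them.
\item[(F4)] (Chernoff.) If $X$ is binomial with mean at most $x_0\le x$, then $\PP(X\ge x)\le e^{-(x-x_0)^2/(2x)}$.
\end{enumerate}

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

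\subsection{Proof of Lemma~\ref{lem:reader}}

Fix certificates for $\D$. For an active bucket $j$, let $\Xi_j$ be the list of certificates at its boundary positions. Let $\D_j$ be the restriction of $\D$ to the bucket, viewed as a measure on triples (position, offset, label), and let $p_j\le p_*$ be its mass. Let $R^*$ be the contribution of the active buckets to the Bayes risk of $\D$.

Consider a shape $\tau$ with $\beta_\tau$ boundary positions that is shared by $N_\tau\ge1$ active buckets. Draw one of these buckets $J$ uniformly and put $\Xi=\Xi_J$. Given $J$, let $O_1,O_2,\dots$ be i.i.d.\ with law $\D_J+(1-p_J)\delta_\perp$. The blank symbol $\perp$ represents an example that falls outside the bucket.

Let $r_\tau(m)$ be the least expected loss for predicting the label of $O_{m+1}$ from its input and $O_{\le m}$, where a blank $O_{m+1}$ incurs no loss. Let $\tilde r_\tau(m)$ be the same quantity when $\Xi$ is also given. Put
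\[
r(m)=\sum_\tau N_\tau r_\tau(m),\qquad \tilde r(m)=\sum_\tau N_\tau\tilde r_\tau(m).
\]
Both are nonincreasing in $m$, because an observation can be ignored. For fixed $m$, the posterior of $J$ depends on $O_{\le m}$ only through the multiset of its nonblank entries. The optimal rules without $\Xi$ therefore form a reader. With a datastore of size $m$, its expected excess risk on the active buckets is $r(m)-R^*$. Writing $m_0=n+a$, it suffices to prove
\begin{align}
r(m_0+a)&\le\tilde r(m_0)+2\sqrt{b\beta/a},\label{eq:step1}\\
\tilde r(m_0)-R^*&\le\rho_n+\zeta.\label{eq:step2}
\end{align}

\noindent\textbf{More data replaces the boundary.}
Let $I_\tau(m)=I(\Xi;O_{m+1}\mid O_{\le m})$. By the chain rule, $\sum_{m\ge0}I_\tau(m)\le H(\Xi)\le b\beta_\tau$. Since $\sum_\tau N_\tau\beta_\tau\le\beta$, some $m\in\{m_0,\dots,m_0+a-1\}$ satisfies
\[
\sum_\tau N_\tau I_\tau(m)\le b\beta/a .
\]
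Fix this $m$ and a shape $\tau$. Draw $\Xi'$ from the conditional law of $\Xi$ given $O_{\le m}$, using fresh randomness. Let $p$ and $p'$ be the densities of $(O_{\le m+1},\Xi)$ and $(O_{\le m+1},\Xi')$ with respect to a common measure. Then $\mathrm{KL}(p\|p')=I_\tau(m)$.

Let $g$ be the loss of the optimal rule that uses $\Xi$, so that $\int gp=\tilde r_\tau(m)$. Running this rule with $\Xi'$ gives a randomized rule that does not use $\Xi$, so $\int gp'\ge r_\tau(m)$. Moreover $0\le g\le\mathbf 1\{O_{m+1}\ne\perp\}$, and this event has the same probability $\bar p_\tau=\E\,p_J$ under both laws. By Cauchy--Schwarz and (F1),
\[
r_\tau(m)-\tilde r_\tau(m)
\le\Big(\int(\sqrt{p'}-\sqrt p)^2\Big)^{1/2}\Big(\int 2g^2(p+p')\Big)^{1/2}
\le2\sqrt{\bar p_\tau I_\tau(m)} .
\]
Multiply by $N_\tau$ and sum over $\tau$. Since $\sum_\tau N_\tau\bar p_\tau\le1$, another application of Cauchy--Schwarz gives $r(m)-\tilde r(m)\le2\sqrt{b\beta/a}$. Monotonicity yields \eqref{eq:step1}.

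\medskip\noindent\textbf{No learner does better than knowing the boundary.}
Call two active buckets \emph{equivalent} if they have the same shape and the same list $\Xi_j$. Independently for each active bucket $j$, choose a uniformly random equivalent bucket $j'$. Overwrite the masses, laws and certificates of the cells of $j$ by the original ones of $j'$, position by position. Leave the inactive buckets unchanged, and call the resulting finite measure $\D'$.

All rules still hold. A cell constraint or an edge constraint inside $j$ is a copy of one inside $j'$, with the same mark. An edge between two buckets joins boundary cells, whose certificates have not changed. Let $Z$ be the total mass of $\D'$. Then $\D'/Z\in\DCal$ whenever $Z>0$. If $\mu$ is uniform, then $Z=1$ and $\D'$ has uniform marginal. In general, each equivalence class keeps its mass in expectation, so
\[
\E Z=1,\qquad \mathrm{Var}\,Z\le\sum_j\E\,p_{j'}^2\le p_* .
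\]

Consider the Bayesian problem in which $\D'$ is drawn as above and one observes a Poisson process with intensity $m_0\D'$. The cost of a predictor is its excess risk on the active buckets, integrated against the unnormalized measure $\D'$. Let $V$ be the least expected cost. We bound $V$ from both sides.

The pairs ($j'$, points observed in $j$) are independent across active buckets and independent of the points in inactive buckets. An optimal predictor on bucket $j$ therefore uses only the points in $j$, with a uniform prior on the equivalence class of $j$. This prior is the conditional law of $J$ given $\Xi=\Xi_j$. Also, the active buckets contribute $R^*$ to the Bayes risk of $\D'$ in expectation. Summing over $j$, we see that $V+R^*$ is the quantity $\tilde r(m_0)$ computed with $\mathrm{Poisson}(m_0p_J)$ nonblank observations in place of $\mathrm{Bin}(m_0,p_J)$. By (F2) and $\sum_jp_j\le1$,
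\begin{equation}
\label{eq:Vlow}
\tilde r(m_0)-R^*\le V+m_0p_*^2 .
\end{equation}

Now take any learner for $n$ examples whose worst-case expected excess risk is $\rho$. Let $X$ be the number of observed points. If $X\ge n$, run the learner on $n$ of them, sampled without replacement. Otherwise predict arbitrarily. Given $\D'$ and $X\ge n$, the chosen points are i.i.d.\ from $\D'/Z$. Excess risk is nonnegative on the inactive buckets and at most one overall, so
\[
V\le\rho\,\E Z+\E\big[Z\mathbf 1\{X<n\}\big]\le\rho+\E|Z-1|+\PP(X<n).
\]
The variable $X$ has mean $m_0=n+a$ and variance at most $m_0+m_0^2p_*$. By Chebyshev's inequality,
\[
V\le\rho+\sqrt{p_*}+(m_0+m_0^2p_*)/a^2 .
\]
Taking the infimum over learners and using \eqref{eq:Vlow} proves \eqref{eq:step2}. If $\mu$ is uniform, the learner was run only on members with uniform marginal, which gives the bound with $\rho_n^{\unif}$. \qed

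\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\eta=\delta/9$, and note that $2a\le m\le(2+1/\varepsilon)a$. Take a finite $\eta$-net of $\QCal$ in total variation, and let $\HCal$ contain a Bayes predictor $\UCal\to\ACal$ for each of its elements. Every law in $\QCal$ then has a predictor in $\HCal$ with excess risk at most $2\eta$. Choose an integer $\lambda_0$ such that
\begin{equation}
\label{eq:lambda}
\frac{2K}{\lambda_0}\le\eta,\qquad
\sqrt{\frac{\ln|\HCal|}{2\lambda_0}}\le\eta,\qquad
2\sqrt{\frac{bK(2+1/\varepsilon)}{2\lambda_0}}\le\eta .
\end{equation}
Let $L=\lceil4K/\eta\rceil$ and $k=4^L\lambda_0$. Fix $\D\in\DCal$. We construct a good reader for $\D$, move it into a fixed finite class, and then apply (F3).

\medskip\noindent\textbf{Separating the heavy cells.}
The intervals $(\lambda/2,2\lambda]$ with $\lambda=4^i\lambda_0$ and $0\le i<L$ are disjoint. Hence we can choose one such $\lambda$ for which the \emph{ambiguous} cells, those with $m\mu(v)\in(\lambda/2,2\lambda]$, have total mass at most $1/L$. Call a cell \emph{heavy} if $m\mu(v)>2\lambda$, and \emph{light} otherwise.

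For the analysis, refine the index by making every heavy cell its own inactive bucket. The light cells of each original bucket, in their original order, form an active bucket. The shape of this bucket is determined by the original shape and the positions of the heavy cells.

There are at most $m/(2\lambda)$ heavy cells, so the refined index has at most $\beta+Km/(2\lambda)$ boundary cells. Each active bucket has mass at most $p_*=2K\lambda/m\le Kk/m$. Consequently $\zeta=O(a^{-1/2})$, with a constant that depends only on $K,k,\varepsilon$, and $\zeta\le\eta$ once $a_0$ is large. By \eqref{eq:lambda}, Lem.~\ref{lem:reader} gives a reader $f_0$ whose expected excess risk on the light cells is at most
\[
\rho_n+2\sqrt{b\beta/a}+2\eta .
\]

\noindent\textbf{A reader with bounded retrieval.}
Define a reader $f_1$ for the original index as follows. It \emph{declares} a cell heavy if more than $\lambda$ examples are retrieved from it, and light otherwise. Since $k>\lambda$, all examples of a cell declared light are retrieved. If the cell of the query is declared heavy, $f_1$ runs ERM over $\HCal$ on the examples retrieved from that cell. Otherwise it deletes the cells declared heavy and runs $f_0$ on what remains.

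By Chebyshev's inequality, a cell that is not ambiguous is declared incorrectly with probability at most $2/\lambda$. If a bucket contains an ambiguous cell $v$, its light cells have total mass at most $2K\lambda/m\le4K\mu(v)$.

Say that $f_1$ \emph{fails} if the query lies in a heavy cell that is declared light, or if it lies in a light cell and some cell of its bucket is declared incorrectly. The failure probability is at most $2K/\lambda+4K/L\le2\eta$. Without failure, $f_1$ agrees with $f_0$ on light cells. On a heavy cell that is declared heavy, it runs ERM on at least $\lambda_0$ i.i.d.\ examples, and (F3) bounds its conditional expected excess risk by $3\eta$. The conditional excess loss given the query and the datastore lies in $[0,1]$. Therefore
\[
\E\,\ECal_{\D}(f_1)\le\rho_n+2\sqrt{b\beta/a}+7\eta .
\]

\noindent\textbf{Quantizing the offsets.}
Put $\eta'=\eta/(3(Kk+1))$. Take a finite $\eta'$-net of $\QCal$, and let $\nu$ be the average of the offset marginals of its elements. Given a finite partition of $\UCal$, let $\Pi$ be the Markov kernel that keeps the label and redraws the offset from $\nu$ conditioned on its part (arbitrarily, if the part is $\nu$-null).

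The elements of the net have densities with respect to the product of $\nu$ and counting measure. Approximating these densities by simple functions gives a partition for which $\Pi$ moves each element by at most $\eta'$ in total variation. Markov kernels contract total variation, so $\Pi$ moves every law in $\QCal$ by at most $3\eta'$.

Let $\FCal$ be the class of all readers that see each offset only through its part. There are finitely many shapes and at most $Kk$ retrieved examples, so $\FCal$ is finite. It depends only on the parameters in the theorem.

Given the cells of the datastore examples and of the test example, their offset--label pairs are independent, with laws in $\QCal$. Applying $\Pi$ to the retrieved examples and the test example thus changes their joint law by at most $3\eta'(Kk+1)=\eta$. So the randomized reader that redraws all offsets and then applies $f_1$ has expected risk within $\eta$ of that of $f_1$. This reader is a mixture of members of $\FCal$. Hence some $f_2\in\FCal$ satisfies $\E\,\ECal_{\D}(f_2)\le\E\,\ECal_{\D}(f_1)+\eta$.

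\medskip\noindent\textbf{Training.}
Given the datastore, \eqref{eq:erm} is ERM over $|\FCal|$ fixed predictors on $a$ i.i.d.\ examples. By (F3),
\[
\E\,\ECal_{\D}(\hat f)\le\E\,\ECal_{\D}(f_2)+\sqrt{\ln|\FCal|/(2a)} .
\]
The last term is at most $\eta$ once $a_0$ is large, and the error terms add up to $9\eta=\delta$. For uniform $\mu$, use the last statement of Lem.~\ref{lem:reader}. \qed

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{The family}

Give each cell $z\in W$ a hidden vector $\theta_z\in\mathbb{F}_2^M$. Let $\sigma_v\in\mathbb{F}_2^b$ list the vectors $\theta_z$ for $z\in B_t(v)$, in a fixed order and padded with zeros. This is possible because $|B_t(v)|\le(\Delta+1)^t$. Under $Q_v$, the offset $u$ is uniform on $\mathbb{F}_2^b$ and $y=\langle u,\sigma_v\rangle$.

This family is locally regular. The mark of $v$ records $|B_t(v)|$, and the cell rule enforces the padding and the law $Q_v$. The mark of an edge $(v,v')$ records which entries of the two lists refer to the same cell, and the edge rule requires those entries to agree. The number of marks is bounded in terms of $\Delta$ and $t$. The cells whose lists refer to $z$ form the connected set $B_t(z)$. Hence every valid system of certificates comes from a single $\theta\in\mathbb{F}_2^{MN}$.

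An input $(v,u)$ defines a linear form in $\theta$, which we call its \emph{row}. Its label is the value of this form. Given $v$, the row is uniform among the forms that involve only $(\theta_z)_{z\in B_t(v)}$.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Consider a learner that outputs any $\theta$ consistent with the sample. Its expected error is at most the probability $e(n)$ that a new row lies outside the span of $n$ training rows. The sequence $e(n)$ is nonincreasing, and $\sum_{i<n}e(i)$ is the expected rank of $n$ rows, which is at most $MN$. Thus $e(n)\le MN/n$ for every marginal.

Now let $\mu$ be uniform, and take $MN$ rows. Condition on their cells, and let $n_v$ be the number of rows in cell $v$. Let $H_v$ be the $n_v\times M$ block formed by the rows in cell $v$ and the columns of $\theta_v$. It is uniform and independent of all other entries.

Process the cells one at a time. Maintain a nonsingular square submatrix that uses only rows and columns of processed cells and is chosen from their entries alone. Bordering it with the rows and columns of the next cell $v$ increases the rank by the rank of the Schur complement. This complement equals $H_v$ minus a function of the other entries, so it is uniform. Then pass to a nonsingular submatrix of the new rank.

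A uniform binary $p\times q$ matrix with $p\le q$ has expected rank at least $\sum_{i<p}(1-2^{i-q})\ge p-1$. Also, $n_v$ has mean $M$ and variance at most $M$. The expected rank of the $MN$ rows is therefore at least
\[
\sum_{v\in W}\big(\E\min\{n_v,M\}-1\big)\ge N(M-\sqrt M-1).
\]
For $n\ge(1+\gamma)MN$ we obtain
\[
\gamma MN\,e(n)\le\sum_{i=MN}^{n-1}e(i)\le N(\sqrt M+1).
\]
Hence $e(n)\le2/(\gamma\sqrt M)\le\delta$ once $M_0$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Let $\mu$ be uniform and draw $\theta$ uniformly. It suffices to bound the error averaged over $\theta$, and by fixing the random seed we may assume that the model is deterministic.

Say that two cells are \emph{linked} if their distance in $G[W]$ is at most $2t$. The link graph has degree at most $\Gamma=(\Delta+1)^{2t}$, and rows in unlinked cells involve disjoint sets of unknowns. Put $T=\lceil4(P+1)/\delta^2\rceil\le5(P+1)/\delta^2$. By \eqref{eq:bits},
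\begin{equation}
\label{eq:cases}
TK\le s\qquad\text{or}\qquad TK\Gamma^K/N\le\delta/2 .
\end{equation}
Condition \eqref{eq:expand} forces $s<N$, so $T\le N$ in both cases. Draw $T$ independent test examples, and let $v_i$ be the cell of the $i$th.

\medskip\noindent\textbf{Short dependencies are rare.}
Call test $i$ \emph{bad} if there is a set of rows with the following properties. It consists of the $i$th test row and some training rows or earlier test rows. It sums to zero. The cells of its rows form a link-connected set of size at most $s$. Badness depends only on the inputs.

Condition on $v_i$, and fix a link-connected set $A\ni v_i$ of size $j\le s$. There are at most $\Gamma^{2j}$ such sets, since each is traced by a walk around a spanning tree. Let $n(A)$ count the training rows and earlier test rows in $A$. For $M\ge4/\gamma$, this count is binomial with mean at most $((\Lambda-\gamma)M+1)j\le(\Lambda-3\gamma/4)Mj$. By (F4),
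\[
\PP\big(n(A)>(\Lambda-\gamma/2)Mj\big)\le e^{-\gamma^2Mj/(32\Lambda)} .
\]
Now condition on the cells of all rows. There are at most $2^{n(A)}$ candidate sets of rows whose set of cells is exactly $A$. For each of them, the sum is uniform among the forms in $(\theta_z)_{z\in B_t(A)}$, because a sum of independent uniform elements of subspaces is uniform on the sum of the subspaces. By \eqref{eq:expand}, it vanishes with probability at most $2^{-\Lambda Mj}$. Therefore
\begin{equation}
\label{eq:bad}
\PP(\text{test $i$ is bad})\le\sum_{j\ge1}\Gamma^{2j}\Big(e^{-\gamma^2Mj/(32\Lambda)}+2^{-\gamma Mj/2}\Big)\le\frac\delta2
\end{equation}
once $M_0$ is large. The required $M_0$ does not depend on $s$, $K$ or $N$.

\medskip\noindent\textbf{A fixed parameter string.}
Fix $\omega\in\{0,1\}^P$, and run the predictor with this string on the $T$ test inputs in turn. After each run, reveal the test label. Let $\GCal_i$ be the $\sigma$-field generated by the training inputs, the first $i$ test inputs, and all labels probed or revealed in the first $i$ runs.

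Call test $i$ \emph{fresh} if its row lies outside the span of the rows whose labels were probed or revealed before the $i$th prediction. Each probe is determined by the inputs and the labels already seen. Given all of these, $\theta$ is therefore uniform on the solutions of the equations seen so far. The label of a fresh test is thus a fair coin, and the prediction is wrong with conditional probability $1/2$.

Suppose test $i$ is neither fresh nor bad. Then its row and some previously seen rows sum to zero. Let $A$ be the link-connected component of $v_i$ among the cells of these rows. Different components involve disjoint unknowns, so the rows in $A$ sum to zero on their own. Since the test is not bad, $|A|>s\ge K$. Every cell of $A$ was probed in one of the first $i$ runs, so $|A|\le TK$. This is impossible in the first case of \eqref{eq:cases}.

In the second case, note that $A$ contains a cell that was not probed in run $i$. A shortest path of links in $A$ from $v_i$ to such a cell has at most $K$ links. So $v_i$ lies within distance $2tK$ of one of the at most $TK$ cells probed in earlier runs. Those cells are $\GCal_{i-1}$-measurable, while $v_i$ is uniform and independent of $\GCal_{i-1}$. Hence this event has conditional probability at most $TK\Gamma^K/N\le\delta/2$.

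Let $E_i^\omega$ indicate an error in run $i$, and put
\[
X_i^\omega=E_i^\omega+\tfrac12\mathbf 1\{\text{test $i$ is bad}\}\in[0,\tfrac32].
\]
This variable is $\GCal_i$-measurable, and in both cases
\[
\E[X_i^\omega\mid\GCal_{i-1}]\ge\tfrac12\,\PP(\text{test $i$ is fresh or bad}\mid\GCal_{i-1})\ge\tfrac12-\tfrac\delta4 .
\]

\noindent\textbf{The trained parameter string.}
Applying (F3) to the $2^P$ strings gives
\[
\E\min_\omega\frac1T\sum_{i=1}^TX_i^\omega
\ge\frac12-\frac\delta4-\frac32\sqrt{\frac{P\ln2}{2T}}
\ge\frac12-\frac{3\delta}4 .
\]
The trained string $\hat\omega$ is a function of the training sample, and the test inputs are independent of that sample and of $\theta$. By \eqref{eq:bad}, the expected error of the model is
\[
\E\,\frac1T\sum_{i=1}^TE_i^{\hat\omega}
\ge\E\min_\omega\frac1T\sum_{i=1}^TX_i^\omega-\frac\delta4
\ge\frac12-\delta .
\]
This completes the proof. \qed

\section{Proofs for Section~\ref{sec:main}}
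\label{app:main}

\subsection{Building the index}

Let $h'>h_G(K)$. There is an $N_1$ such that every domain $W'$ with more than $N_1$ cells contains a nonempty set $A$ with $|A|\le K$ and $|\partial_{W'}A|\le h'|A|$. Starting from $W$, repeatedly remove such a set from the remaining cells and make it a bucket. When at most $N_1$ cells remain, make each of them a bucket.

The edges from a removed set $A$ to the cells remaining at that time have at most $(\Delta+1)|\partial_{W'}A|$ endpoints. The resulting index therefore satisfies
\begin{equation}
\label{eq:index}
\beta\le(\Delta+1)h'N+N_1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\textbf{Part (a).} Take $a=\lfloor\varepsilon n/3\rfloor$, so that $n+3a\le(1+\varepsilon)n$ and $a\ge\varepsilon n/4$ for large $n$. For $n\ge cN$, \eqref{eq:index} gives
\[
\frac{b\beta}{a}\le\frac{4b}{\varepsilon}\Big(\frac{(\Delta+1)h'}{c}+\frac{N_1}{n}\Big).
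\]
Choose $h'>0$ small, then $K$ with $h_G(K)<h'$, and then $n_0$ large, so that $2\sqrt{b\beta/a}\le\varepsilon/2$. Apply Thm.~\ref{thm:upper} with $(\varepsilon/4,\varepsilon/2)$ in place of $(\varepsilon,\delta)$, increasing $n_0$ to ensure $a\ge a_0$.

\medskip\noindent
\textbf{Part (b).} Since the profile is nonincreasing, there is $h_0>0$ with $h_G(K)>h_0$ for all $K$. For each $i$, choose a domain $W_i$ with at least $i$ cells in which every set $A$ of at most $i$ cells satisfies $|B_1(A)|\ge(1+h_0)|A|$. Choose $t$ such that
\[
\Lambda:=(1+h_0)^t\ge C\lceil1/\delta\rceil+1 .
\]
Iterating the expansion $t$ times shows that $W_i$ satisfies \eqref{eq:expand} with $s=i/(\Delta+1)^t$. Apply Thm.~\ref{thm:lower} with $\gamma=1$ and a fixed $M\ge M_0$, and put $c=\lceil1/\delta\rceil M$. For $n=cN$ we have $\rho_n\le\delta$ and $Cn\le(\Lambda-1)MN$. For fixed $K$ and $P=o(N)$, the conditions $K\le s$ and \eqref{eq:bits} hold for all large $i$. \qed

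\subsection{Proof of Theorem~\ref{thm:price}}

\textbf{Part (a).} By \eqref{eq:index} with $h'=3h/2$, we have $\beta\le2(\Delta+1)hN$ for large $N$. Take $a=\lceil32(\Delta+1)bhN/\delta^2\rceil$. Then $2\sqrt{b\beta/a}\le\delta/2$, and $3a\le100(\Delta+1)\delta^{-2}bhN$ for large $N$. Since $n\le cN$, the ratio $a/n$ is at least a positive constant $\varepsilon$. Apply Thm.~\ref{thm:upper} with this $\varepsilon$ and with $\delta/2$ in place of $\delta$.

\medskip\noindent
\textbf{Part (b).} By the definition of $h$, arbitrarily large domains satisfy \eqref{eq:expand} with $t=1$, $s=K$ and $\Lambda=1+0.9h$. Apply Thm.~\ref{thm:lower} with $\gamma=0.3h$ and any fixed $M\ge M_0$, so that $b=(\Delta+1)M$. For $n=\lceil(1+0.3h)MN\rceil$ we have $\rho_n^{\unif}\le\delta$. For large $N$,
\[
n+\frac{bhN}{4(\Delta+1)}\le(1+0.55h)MN+1\le(\Lambda-\gamma)MN ,
\]
and \eqref{eq:bits} holds because $P=o(N)$. \qed

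\end{document}
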